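# The Statistical Cost of Reusing a Demand Generator for Newsvendor and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional demand generator is meant to be trained once and then optimized under whatever procurement costs arise. We determine how much data this reuse requires in the feature-based newsvendor pricing problem, with no assumption on how demand depends on the features. Suppose that each price on a finite menu was charged with known probability at least $1/\kappa$, and that decisions must come within $\varepsilon$ of the best of $N$ policies. Retraining for each cost needs order $\kappa\log N/\varepsilon^2$ observations. A single generator needs order $\kappa(\log N+H)/\varepsilon^2$, where $H$ is the metric entropy of the cost family at a scale proportional to $\varepsilon$. The two bounds match, up to logarithms, for every family closed under mixing. Reuse is nearly free for constant unit costs. It slows the optimal rate from $n^{-1/2}$ to $n^{-2/5}$ for convex costs or quantity discounts, and to $n^{-1/3}$ for general schedules. For convex costs the slowdown disappears when the price is fixed. When cost and market are random, their mutual information replaces $H$ and the bounds match up to constants. We also obtain the corresponding rates for continuous prices.

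## 1. Introduction

In the feature-based newsvendor pricing problem, a retailer observes contextual information and chooses a price and an order quantity before demand is realized. Gong, Liu and Zhang (2024) solve it by fitting a conditional generative model of demand and maximizing simulated profit. A main advantage they claim is that one trained model serves all cost configurations, including costs that depend on the features. Their guarantee is consistency, under the assumption that the generator converges to the true conditional law.

With rich features such as text, a generator may remain far from that law at any realistic sample size. One can still learn to compete with a given class of policies. This leads to two scenarios:

- **Retraining.** The cost is known during training, and the model is fitted for that cost.
- **Training once.** The generator is fixed first. The cost arrives later, and decisions are obtained by optimizing under the generator.

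The second scenario is the reason to build a generator. We ask how much more data it needs than the first. One might expect no difference, since the cost is a known term that involves no randomness in demand. However, decisions derived from one model must respond to cost changes in a mutually consistent way. We show that this consistency has a statistical price, and we compute it.

We prove four theorems. Theorem 1 constructs a generator that serves all but an exponentially small fraction of any collection of costs. Theorem 2, the main result, identifies the sample complexity of training once with the entropy of the cost family. Its lower bound applies to every generative architecture, needs only two benchmark policies, and uses demand that decreases with price. Theorem 3 shows that the price of reuse is governed by the information that costs carry about demand. Theorem 4 gives two cases in which reuse is nearly free, one of which is the basic setting of Gong et al.

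### 1.1. Literature Review

**1.1.1. Contextual newsvendor and pricing.** Ban and Rudin (2019) and Bertsimas and Kallus (2020) develop the feature-based framework. Elmachtoub et al. (2023) compare estimating a parametric distribution with training it for one objective. Hong, Huang and Li (2026) compare predictive and generative methods under smoothness assumptions, and count reuse among the reasons to prefer a generator. Our baseline for retraining is the usual rate of policy learning from logged data; see Kitagawa and Tetenov (2018), and Kallus and Zhou (2018) for continuous actions.

**1.1.2. One model for many objectives.** A model whose plug-in decisions are competitive for many losses is called an omnipredictor (Gopalan et al. 2022). For binary outcomes it needs about as many observations as a single loss (Okoroafor, Kleinberg and Kim 2025; Gibbs and Tibshirani 2025). Real-valued outcomes are studied by Gopalan et al. (2024), and multiclass outcomes by Hu, Tian and Yang (2026) and in arXiv:2612.32399.

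The closest work is Kim and Perdomo (2023), in which decisions affect a binary outcome. For finite classes of losses and policies, they give an upper bound polynomial in $1/\varepsilon$, the number of decisions and the logarithms of the class sizes. We obtain optimal rates for real-valued demand and infinite cost families. We know of no earlier matching lower bound that holds family by family.

**1.1.3. Techniques.** Our algorithm combines known tools:

- Checking a model on the benchmark policies and on its own decisions comes from Zhao et al. (2021) and Gopalan et al. (2023).
- Enforcing such checks online follows Vovk, Takemura and Shafer (2005) and Noarov et al. (2025). The inner step solves an expected variational inequality (Zhang et al. 2025).
- Mixing learning rates follows Koolen and van Erven (2015).
- The last step is a purification in the spirit of Dvoretzky, Wald and Wolfowitz (1951); see Noarov and Roth (2026) for derandomized omniprediction.

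The main new argument is the lower bound. It joins the monotonicity of rationalizable choices (Rochet 1987) with Assouad's hypercube method.

### 1.2. Organization

Section 2 describes the model and Section 3 defines the reuse problem. Section 4 constructs the generator. Section 5 states the results, and Section 6 concludes. The appendices contain the proofs.

## 2. Preliminaries: Newsvendor Pricing with General Costs

### 2.1. Profit

Demand $D$ lies in $[0,1]$. Orders lie in $[q_0,1]$, where $q_0\in(0,1)$. Prices lie in a set $\mathcal P\subset(0,1]$ with endpoints $p_{\min}<p_{\max}$.

The features are $X=(Z,W)$. The component $Z\in\mathcal Z$ is arbitrary. The component $W\in[0,1]$ has a continuous distribution function and does not affect costs. It may be a time stamp or an appended random seed. Demand may depend on both components in any way.

For a cost function $c(z,q)$, the conditional expected profit is
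$$\pi_c(x,p,q)=p\,\mathbb E[\min(q,D)\mid X=x,P=p]-c(z,q).$$
A *policy* $a$ maps features to a pair $(p,q)$, and its value is $V_c(a)=\mathbb E\,\pi_c(X,a(X))$. Salvage values are treated in Theorem 4.

**Assumption 1.** Every cost has $c(z,q_0)=0$, and its difference quotients in $q$ lie in $[c_{\min},c_{\max}]$, where $0<c_{\min}<c_{\max}<p_{\min}$.

The first condition is a normalization, because adding a function of $z$ changes no comparison between policies.

### 2.2. Historical Data

We observe $n$ independent copies of $(X,P,D)$. Historical prices follow a known logging rule $\mu(\cdot\mid x)$. The law of $X$ and the conditional law of $D$ are unknown, and together we call them the *market*.

**Assumption 2.** For some $\kappa\ge1$, one of the following holds.

- **(D)** $\mathcal P$ is finite, and $\mu(p\mid x)\ge1/\kappa$ for all $p$ and $x$.
- **(C)** $\mathcal P$ is an interval, and $\mu([p-\varepsilon,p+\varepsilon]\mid x)\ge\varepsilon/\kappa$ for all $p\in\mathcal P$, all $x$ and all $\varepsilon\le1$. For each $x$, the law of demand is $L$-Lipschitz in $p$ in the 1-Wasserstein distance.

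The Lipschitz condition follows from Assumption 3 of Gong et al. In case (D) we put $L=0$ in all constants. To treat the cases together, define
$$\kappa_\varepsilon=\begin{cases}\kappa&\text{(D)}\\ \kappa/\varepsilon&\text{(C)}\end{cases}\qquad\qquad \varepsilon_n(\ell)=\begin{cases}(\kappa\ell/n)^{1/2}&\text{(D)}\\ (\kappa\ell/n)^{1/3}&\text{(C)}.\end{cases}$$
Thus $\varepsilon=\varepsilon_n(\ell)$ solves $n\varepsilon^2/\kappa_\varepsilon=\ell$.

The letter $C$ denotes constants that depend only on $p_{\min},p_{\max},q_0,c_{\min},c_{\max}$ and $L$. Indexed families are assumed jointly measurable, with measurable suprema.

## 3. The Reuse Problem

### 3.1. Two Sample Complexities

A conditional generator $\hat G(x,p,\eta)$, with latent noise $\eta$, defines a demand law at each $(x,p)$. Let $\hat\pi_c$ and $\hat V_c$ be the profit and value computed from these laws, with the true law of $X$. Given a benchmark class $\mathcal A$ of at most $N$ policies, set
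$$\operatorname{Reg}_c(a)=\max_{a'\in\mathcal A}V_c(a')-V_c(a),\qquad \operatorname{Gap}_c(a)=\mathbb E_X\Big[\sup_{p,q}\hat\pi_c(X,p,q)-\hat\pi_c(X,a(X))\Big].$$
Small regret means that $a$ performs well in the market. A small gap means that $a$ nearly solves the generator's optimization problem.

Fix a nonempty family $\mathcal C$ of costs. A *train-once procedure* knows $\mathcal C$, $\mathcal A$ and $\mu$. From the data it produces one generator and a policy $\hat a_c$ for every $c\in\mathcal C$. It is *$\varepsilon$-accurate* if
$$\mathbb E\operatorname{Reg}_c(\hat a_c)\le\varepsilon\quad\text{and}\quad\mathbb E\operatorname{Gap}_c(\hat a_c)\le\varepsilon \tag{1}$$
for every market and every $c\in\mathcal C$.

Let $n_{\rm once}(\varepsilon)$ be the least sample size at which such a procedure exists for every $\mathcal A$ and $\mu$. Define $n_{\rm retrain}(\varepsilon)$ in the same way, but allow the generator to depend on $c$.

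### 3.2. The Size of a Cost Family

For a distribution $\nu$ on $\mathcal Z$, put
$$\rho_\nu(c,c')=\int\sup_q|c(z,q)-c'(z,q)|\,\nu(dz).$$
Consider the least number of closed $\rho_\nu$-balls of radius $\varepsilon$, centered in $\mathcal C$, that cover $\mathcal C$. The *entropy* $H(\varepsilon)$ is the supremum of its logarithm over finitely supported $\nu$. For costs that ignore the features, this is the usual entropy in the supremum norm.

We call $\mathcal C$ *closed under mixing* if it contains all convex combinations of its members. The following informal example shows why the size of $\mathcal C$ matters.

**Example 1.** There are many market segments. In each, the retailer chooses between a high price with a small order and a low price with a large order. At a reference cost, the large order is better by $4\gamma\sigma_i$ in segment $i$. The signs $\sigma_i=\pm1$ are balanced, and the data are too few to reveal them. The two benchmarks choose the same option everywhere.

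To match the benchmarks, a model must choose small orders when all large orders become $\gamma$ more expensive. It must choose large orders when they become $\gamma$ cheaper. Now let a supplier change the cost of the large order in segment $i$ by $2\gamma\sigma_i$. The same model must pick the worse option in every segment. Either benchmark is right in half of them, so a retailer who retrains can simply use one of the two.

## 4. A Reusable Conditional Generator

### 4.1. Tables and Probes

Assume $n\ge\kappa$. Let $\mathcal Y=\{0,1/n,\dots,1\}$, and let $\bar D$ be $D$ rounded down to $\mathcal Y$. Let $\mathcal P_n=\mathcal P$ in case (D). In case (C), let it be a grid in $\mathcal P$ of mesh at most $1/n$ with at most $n+1$ points.

A *table* $Q=(Q_p)_{p\in\mathcal P_n}$ lists one distribution on $\mathcal Y$ for each grid price. Write $Q^*(x)$ for the true table of $\bar D$.

A *probe* $j$ assigns to each pair $(x,Q)$ a price $p_j\in\mathcal P_n$ and a function $\varphi_j:\mathcal Y\to[0,1]$. In case (C), $\varphi_j$ must be 1-Lipschitz. The error of the probe is
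$$e_j(x,Q)=\langle\varphi_j,\;Q^*_{p_j}(x)-Q_{p_j}\rangle .$$
The main example takes the action $(p,q)$ that is optimal under $Q$ for some cost and sets $\varphi_j(y)=p\min(q,y)$. Its error is the mistake that the table makes about the profit of its own recommendation.

**Lemma 1.** Let $\lambda$ be a probability measure on pairs $(j,\varsigma)$ of a probe and a sign. From $\lambda$ and $x$ alone, one can compute $R=2n^2(n+1)|\mathcal P_n|$ tables $Q^1,\dots,Q^R$ such that, in every market,
$$\frac1R\sum_{r=1}^R\int\varsigma\,e_j(x,Q^r)\,d\lambda\le\frac1n .$$

### 4.2. Training and Decision-Making

Training takes a probability measure $\omega$ on probes. It uses indices $(j,\varsigma,\ell)$, where $\ell$ is an integer with $1\le\ell\le n/\kappa$, and the base measure $2^{-\ell-1}\omega(dj)$ on these indices.

At level $\ell$, write $\varepsilon=\varepsilon_n(\ell)$ and $\zeta_\ell=\varepsilon/\kappa_\varepsilon$. Let $I_\ell(p)$ be $\{p\}$ in case (D) and $[p-\varepsilon,p+\varepsilon]$ in case (C). Put $C_1=L+4$.

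**Algorithm 1 (Training).**

1. For $t=1,\dots,n$:
   - Let $\lambda_t$ be the probability measure whose density with respect to the base measure is proportional to $\zeta_\ell\exp\big(\zeta_\ell\sum_{u<t}\Delta_u-C_1t\ell/n\big)$.
   - Apply Lemma 1 to $(\lambda_t,X_t)$, and draw $Q^{(t)}$ uniformly from the resulting tables.
   - With each probe evaluated at $(X_t,Q^{(t)})$, set
   $$\Delta_t(j,\varsigma,\ell)=\varsigma\Big[\frac{\mathbf 1\{P_t\in I_\ell(p_j)\}\,\varphi_j(\bar D_t)}{\mu(I_\ell(p_j)\mid X_t)}-\langle\varphi_j,Q^{(t)}_{p_j}\rangle\Big].$$
2. Cut $[0,1]$ at $W_1,\dots,W_n$. Give each interval an independent uniform label $(t,r)\in\{1,\dots,n\}\times\{1,\dots,R\}$.
3. For $x=(z,w)$ with $w$ in an interval labeled $(t,r)$, let $\hat Q(x)$ be the $r$th table of Lemma 1 for $(\lambda_t,x)$.
4. Let $\hat G(x,p,\eta)$ be the $\eta$-quantile of $\hat Q(x)$ at the grid price nearest to $p$, with $\eta$ uniform on $(0,1)$.

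**Algorithm 2 (Joint decision).** Given $c$ and $x$, maximize $\hat\pi_c(x,p,q)$ over $p\in\mathcal P_n$ and $q\in\{q_0\}\cup(\mathcal Y\cap[q_0,1])$. Break ties in a fixed order, and call the result $\hat a_c(x)$.

Algorithm 2 is the grid search of Gong et al., with simulated averages replaced by exact sums.

**Proposition 1.** There is a random variable $\Theta\ge1$ with $\mathbb E\Theta\le C$ such that, for all integers $\ell\ge1$ simultaneously,
$$\omega\big\{j:\ |\mathbb E_X\,e_j(X,\hat Q(X))|>\Theta\,\varepsilon_n(\ell)\big\}<e^{-\ell}.$$

## 5. Theoretical Results

Assumptions 1 and 2 hold throughout. We first bound the set of costs that the generator fails to serve.

**Theorem 1.** Let $\omega_0$ be any probability measure on cost functions. The $N$ benchmark policies may depend on the cost. For a suitable $\omega$, Algorithms 1 and 2 give $\operatorname{Gap}_c(\hat a_c)\le2/n$ for every $c$. Moreover, there is $\Theta\ge1$ with $\mathbb E\Theta\le C$ such that, for all integers $\ell\ge1$ simultaneously,
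$$\operatorname{Reg}_c(\hat a_c)\le\Theta\,\varepsilon_n(\ell)\qquad\text{and}\qquad|\hat V_c(\hat a_c)-V_c(\hat a_c)|\le\Theta\,\varepsilon_n(\ell)$$
for all $c$ outside a set of $\omega_0$-measure less than $(N+1)e^{-\ell}$.

The second inequality says that the generator also forecasts its own average profit correctly. The benchmark for $c$ can be the output of any method trained for $c$ on a separate sample. One generator can therefore match many cost-specific methods at once.

From now on $N\ge2$, and the benchmarks do not depend on the cost. For the lower bounds we take $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\mathcal P,q_0,c_{\min},c_{\max}$. In case (C) they also require $L\ge3/(p_{\min}^2(p_{\max}-p_{\min}))$.

**Theorem 2.** For every family $\mathcal C$,
$$\frac{\kappa_\varepsilon\log N}{C\varepsilon^2}\le n_{\rm retrain}(\varepsilon)\le\frac{C\kappa_\varepsilon\log N}{\varepsilon^2},\qquad n_{\rm once}(\varepsilon)\le\frac{C\kappa_\varepsilon}{\varepsilon^2}\big(\log N+H(\varepsilon/C)\big).$$
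If $\mathcal C$ is closed under mixing, then also
$$n_{\rm once}(\varepsilon)\ge\frac{\kappa_\varepsilon}{C\varepsilon^2}\Big(\log N+\frac{H(C\varepsilon)}{\log^2\big((2+H(C\varepsilon))/\varepsilon\big)}\Big),$$
where the right side is infinite if $H(C\varepsilon)$ is infinite.

The lower bound uses only that $\hat\pi_c$ is a revenue estimate, common to all costs, minus $c$. It therefore also covers kernel weights and direct revenue regression, whenever they are fitted without knowing the cost.

For the following families, the logarithmic loss in the lower bound can be removed.

**Corollary 1.** For fixed $N$ and $\kappa$, the best accuracy attainable in (1) from $n$ observations has the order shown below. The second row holds up to a logarithmic factor, and the other rows hold up to constants.

| Cost family | Order of $H(\varepsilon)$ | Finite menu | Price interval |
|---|---|---|---|
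| One known cost, or retraining | $0$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Constant unit costs | $\log(1/\varepsilon)$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Convex schedules $c(q)$ | $\varepsilon^{-1/2}$ | $n^{-2/5}$ | $n^{-2/7}$ |
| Concave schedules (quantity discounts) | $\varepsilon^{-1/2}$ | $n^{-2/5}$ | $n^{-2/7}$ |
| All schedules $c(q)$ | $\varepsilon^{-1}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Unit costs with $\beta$-Hölder norm at most 2 in $z\in[0,1]^k$ | $\varepsilon^{-k/\beta}$ | $n^{-\beta/(2\beta+k)}$ | $n^{-\beta/(3\beta+k)}$ |
| Unit costs arbitrary in $z$, with $\mathcal Z$ infinite | $\infty$ | $1$ | $1$ |

A single generator attains the upper bounds for all of these families simultaneously.

The last row is the extension to feature-dependent costs proposed by Gong et al. It does not contradict their consistency results. It shows that, without a model for demand, no sample size makes one generator uniformly reliable for such costs.

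In Example 1 the harmful cost depends on the unknown demand. The next theorem measures this dependence. Suppose that the market and the cost are drawn from a known joint law, and that the data are independent of the cost given the market. Let $n_{\rm info}(\varepsilon,I)$ be the least sample size at which (1) can be achieved on average, for every $\mathcal A$, every $\mu$ and every joint law with mutual information at most $I$.

**Theorem 3.** If $\mathcal Z$ is infinite, then
$$\frac{\kappa_\varepsilon(\log N+I)}{C\varepsilon^2}\le n_{\rm info}(\varepsilon,I)\le\frac{C\kappa_\varepsilon(\log N+I)}{\varepsilon^2}.$$

Costs drawn independently of the market are thus free on average, however complicated they are. Reuse can become expensive when suppliers set their terms using information about demand.

Finally, we return to the two decision problems of Gong et al.

**Theorem 4.** In each of the following cases, a generator can be trained in time polynomial in $n$ and $N$ such that decisions with gap at most $C/n$ satisfy
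$$\mathbb E\sup\operatorname{Reg}\le C\,\varepsilon_n(\log(nN)).$$

- **(a)** Joint pricing and ordering with profit $(p-s)\min(q,D)-(c-s)q$. The supremum is over all unit costs and salvage values with $0\le s\le c\le p_{\min}$.
- **(b)** Ordering at a given price, in case (D). The supremum is over all $p\in\mathcal P$ and all convex schedules $c(q)$. The benchmarks are the order rules of $\mathcal A$, and both regret and gap are evaluated at the price $p$.

Compare (b) with the third row of the table. The data and the costs are the same, yet the rate changes from nearly $n^{-1/2}$ to $n^{-2/5}$ once the generator also chooses the price.

## 6. Conclusion

We have determined how much data one demand generator needs in order to replace retraining. With $n$ observations, it can serve $\exp(n\varepsilon^2/(C\kappa_\varepsilon))$ costs to accuracy $\varepsilon$, provided that retraining could do so. The exponent cannot be improved by more than a constant factor. This supports training once for cost families with few parameters. For flexible schedules, retraining has a polynomial advantage.

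### 6.1. Extensions and Future Work

**Computation.** For families of large entropy, our construction takes time exponential in $H$. We do not know whether the optimal rates can be reached in polynomial time. We have not tested the algorithm empirically.

**Other cost families.** The lower bound in Theorem 2 needs closure under mixing and loses a squared logarithm. We do not know the sample complexity of general families without that closure.

**Unknown logging rules.** Our upper bounds use $\mu$. Estimating it would require further assumptions.

## Appendix A. Analysis of Algorithm 1

**Proof of Lemma 1.** For a table $Q$, let $g(Q)$ be the vector whose block at price $p$ is $\int\varsigma\,\mathbf 1\{p_j=p\}\varphi_j\,d\lambda$. This vector does not depend on the market, and
$$\int\varsigma\,e_j(x,Q)\,d\lambda=\langle g(Q),Q^*(x)-Q\rangle .$$
We have $\|g(Q)\|_2\le\sqrt{n+1}$. The set of tables is convex, with diameter at most $\sqrt{2|\mathcal P_n|}$.

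Start from a fixed table, and let $Q^{r+1}$ be the Euclidean projection of $Q^r+h\,g(Q^r)$ onto this set (Zinkevich 2003). Expanding $\|Q^{r+1}-Q^*(x)\|_2^2$ and summing over $r$ gives
$$\sum_r\langle g(Q^r),Q^*(x)-Q^r\rangle\le\frac{|\mathcal P_n|}{h}+\frac{hR(n+1)}2 .$$
For the best $h$, the right side is $\sqrt{2|\mathcal P_n|(n+1)R}=R/n$. ∎

**Proof of Proposition 1.** If $\ell>n/\kappa$, then $\varepsilon_n(\ell)>1$ and the set in question is empty. Otherwise, write $\varepsilon=\varepsilon_n(\ell)$ and $\zeta=\zeta_\ell$. Then $1/n\le\varepsilon\le1$, $\zeta\le1$ and $\zeta\varepsilon=\ell/n$. Integrals below are over the base measure, whose mass is at most one.

*Step 1: one observation.* Condition on the past, on $X_t$ and on $Q^{(t)}$. The weighted term in $\Delta_t$ lies in $[0,\kappa_\varepsilon]$ and has second moment at most $\kappa_\varepsilon$.

In case (D), its mean is $\langle\varphi_j,Q^*_{p_j}(X_t)\rangle$. In case (C), its mean is within $L\varepsilon+1/n\le(L+1)\varepsilon$ of that number.

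Hence $|\zeta\Delta_t|\le1$ and $\mathbb E\Delta_t^2\le2\kappa_\varepsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{\pm\zeta\Delta_t}\le1\pm\zeta\varsigma\,e_j(X_t,Q^{(t)})+(L+3)\ell/n. \tag{2}$$

*Step 2: the recorded errors are small.* Let
$$\Phi_t=\int\exp\Big(\zeta\sum_{u\le t}\Delta_u-C_1t\ell/n\Big).$$
Insert (2) and average over $Q^{(t)}$. By Lemma 1 and the definition of $\lambda_t$, replacing $\zeta\varsigma e_j$ by $\zeta/n\le\ell/n$ can only increase the integral. Therefore
$$\mathbb E[\Phi_t\mid\text{past}]\le\int\exp\Big(\zeta\sum_{u<t}\Delta_u-C_1t\ell/n\Big)(1+C_1\ell/n)\le\Phi_{t-1}.$$
Put $S_1=(n\varepsilon)^{-1}\sum_t\Delta_t$. Then $M_1=\int e^{\ell(S_1-C_1)}=\Phi_n$ has mean at most one.

*Step 3: recorded errors track true errors.* Let $T_t=\mathbb E[\varsigma e_j(X_t,Q^{(t)})\mid\text{past}]$. By (2) with the minus sign,
$$\mathbb E[e^{\zeta(T_t-\Delta_t)}\mid\text{past}]\le e^{\zeta T_t}(1-\zeta T_t+C_1\ell/n)\le e^{C_1\ell/n}.$$
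Put $S_2=(n\varepsilon)^{-1}\sum_t(T_t-\Delta_t)$. Then $M_2=\int e^{\ell(S_2-C_1)}$ has mean at most one.

*Step 4: fixing the labels.* Let $m_0,\dots,m_n$ be the probabilities that a new $W$ falls in the $n+1$ intervals, and let $\Gamma=n\sum_km_k^2$. The $m_k$ are uniform spacings, so $\mathbb E\Gamma=2n/(n+2)\le2$.

Condition on everything except the labels. Then $T=\varsigma\,\mathbb E_Xe_j(X,\hat Q(X))$ is a sum of independent terms, the $k$th of which lies in $[-m_k,m_k]$. Its mean is $\bar T=n^{-1}\sum_tT_t$.

Put $S_3=(T-\bar T)/\varepsilon$. Hoeffding's lemma and $n\varepsilon^2\ge\ell$ give
$$\mathbb E\,e^{\ell S_3}\le\exp\Big(\frac{\ell^2\Gamma}{2n\varepsilon^2}\Big)\le e^{\ell\Gamma/2}.$$
So $M_3=\int e^{\ell(S_3-\Gamma/2)}$ has mean at most one.

*Step 5: conclusion.* Let $M=M_1+M_2+M_3$, $U=4+\log(1+M)$ and $\Theta=2C_1+\Gamma/2+3U$. Then $\mathbb E\Theta\le C$.

We have $T/\varepsilon=S_1+S_2+S_3$. If $T>\Theta\varepsilon$, one of $S_1-C_1$, $S_2-C_1$ and $S_3-\Gamma/2$ must exceed $U$. Apply Markov's inequality under $\omega$, and sum over these three events and the two signs. The set in the proposition has measure at most
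$$2^{\ell+2}Me^{-\ell U}<2^{\ell+2}e^{-4\ell}\le e^{-\ell}.\qquad∎$$

## Appendix B. Upper Bounds

**Proof of Theorem 1.** Moving an action to the grids changes $\hat\pi_c$ by at most $2/n$. This proves the bound on the gap.

Attach $N+1$ probes to each cost $c$. One uses the action that Algorithm 2 selects under the table $Q$, and the others use the benchmark actions at $x$. For an action $(p,q)$, the probe has the grid price nearest to $p$ and the function $\varphi(y)=p\min(q,y)$. Let $\omega$ draw $c$ from $\omega_0$ and then one of its probes uniformly.

For each of the corresponding policies $a$, the cost cancels in $V_c(a)-\hat V_c(a)$. This difference is therefore within $(L+1)/n$ of $\mathbb E_Xe_j(X,\hat Q(X))$.

By Proposition 1, the costs with at least one exceptional probe have measure less than $(N+1)e^{-\ell}$. For any other cost, all $N+1$ policies satisfy
$$|V_c(a)-\hat V_c(a)|\le\delta:=(\Theta+L+1)\,\varepsilon_n(\ell).$$
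For each benchmark $a$, it follows that
$$V_c(a)\le\hat V_c(a)+\delta\le\hat V_c(\hat a_c)+2/n+\delta\le V_c(\hat a_c)+2/n+2\delta.$$
Replacing $\Theta$ by $2\Theta+2L+4$ completes the proof. ∎

**Upper bounds in Theorem 2.** Suppose that $H=H(\varepsilon)$ is finite. Let $\ell=\lceil H+\log(N+1)\rceil$, and use $2n$ observations with $n=\lceil\kappa_\varepsilon\ell/\varepsilon^2\rceil$.

Let $\nu$ be the law of $Z$, and let $\nu_n$ be its empirical law on the first half of the data. Choose an $\varepsilon$-cover of $\mathcal C$ in $\rho_{\nu_n}$ with at most $e^H$ members. Apply Theorem 1 to the second half, with $\omega_0$ uniform on the cover. The exceptional set has measure less than $e^{-H}$, so it contains no member of the cover.

Given $c$, use the policy of its nearest member $c'$. Replacing $c'$ by $c$ changes both regret and gap by at most $2\rho_\nu(c,c')$.

It remains to compare $\rho_\nu$ with $\rho_{\nu_n}$. The functions $z\mapsto\sup_q|c(z,q)-c'(z,q)|$, for $c,c'\in\mathcal C$, take values in $[0,1]$. They have a $2\varepsilon$-cover in $L^1(\nu_n)$ of size at most $e^{2H}$. Symmetrization and the maximal inequality for finitely many Rademacher averages give
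$$\mathbb E\sup_{c,c'}\big(\rho_\nu(c,c')-\rho_{\nu_n}(c,c')\big)\le4\varepsilon+4\sqrt{H/n}\le8\varepsilon .$$
Thus regret and gap are at most $C\varepsilon$ in expectation, even with the supremum over $c$ inside. Rescaling $\varepsilon$ gives the bound on $n_{\rm once}$. Applying that bound to each single cost gives the bound on $n_{\rm retrain}$. ∎

To serve finitely many families at once, take $\omega_0$ to be the average of their measures. This adds only the logarithm of their number to $\ell$.

**Upper bound in Theorem 3.** Apply Theorem 1 with $\omega_0$ equal to the marginal law of the cost. Fix the market and the outcome of training. Let $\ell(c)$ be the least $\ell\ge1$ with $\operatorname{Reg}_c(\hat a_c)\le\Theta\varepsilon_n(\ell)$. Then $\omega_0\{\ell(c)>\ell\}\le(N+1)e^{-\ell}$ for all $\ell\ge0$, so
$$\int e^{\ell(c)/2}\,d\omega_0\le5(N+1).$$

Let $\omega'$ be the conditional law of the cost given the market. The Donsker–Varadhan inequality gives
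$$\int\ell(c)\,d\omega'\le2\,\mathrm{KL}(\omega'\|\omega_0)+2\log(5(N+1)).$$
The function $\varepsilon_n$ is increasing and concave, $\mathbb E\Theta\le C$ in every market, and the mean of the divergence is at most $I$. Two applications of Jensen's inequality bound the average regret by $C\varepsilon_n(I+\log N)$. The gap is at most $2/n$. ∎

**Proof of Theorem 4.** For (a), round $c$ and $s$ down to multiples of $1/n$. This changes every profit by at most $C/n$. Repeat the proof of Theorem 1 with $\omega_0$ uniform on the rounded pairs and $\varphi(y)=(p-s)\min(q,y)$. There are at most $(n+1)^2$ pairs, so none is exceptional at some level $\ell\le C\log(nN)$.

For (b), let $q_1<q_2<\cdots$ be the points of $\mathcal Y$ above $q_0$, and put $h_k=q_k-q_{k-1}$. Round the average slope of $c$ on $[q_{k-1},q_k]$ down to $\theta_k\in\mathcal Y$. By convexity, $\theta_k$ is nondecreasing in $k$.

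Under a table $Q$, the indices $k$ with $p\,Q_p(y\ge q_k)\ge\theta_k$ therefore form an initial segment. Let $\hat q$ be the last such $q_k$, or $q_0$ if there is none. This order is optimal on the grid for the rounded cost, so its gap is at most $C/n$. For $y\in\mathcal Y$,
$$\min(\hat q,y)=\min(q_0,y)+\sum_kh_k\,\mathbf 1\{p\,Q_p([q_k,1])\ge\theta_k\}\,\mathbf 1\{y\ge q_k\}.$$

At each price, use the following probes: the function $\min(q_0,y)$, the product of indicators above for each pair $(k,\theta)$, and the sales functions of the $N$ benchmarks. There are at most $|\mathcal P|(1+n(n+1)+N)$ probes, and $|\mathcal P|\le\kappa\le n$.

With $\omega$ uniform, Proposition 1 bounds all their errors by $\Theta\varepsilon_n(C\log(nN))$. Since $\sum_kh_k\le1$, the revenue error of $\hat q$ is at most twice this bound, for all convex $c$ at once. The final chain of inequalities in the proof of Theorem 1 now bounds the regret.

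In both parts there are polynomially many probes, so training takes polynomially many arithmetic operations. ∎

## Appendix C. Lower Bounds

Fix the constants
$$\alpha=\min\Big\{c_{\min},\frac{p_{\min}-c_{\max}}4\Big\},\qquad b=\min\Big\{\frac{1-q_0}2,\frac{\alpha q_0(p_{\max}-p_{\min})}2\Big\}.$$
A triple $(z,u,v)$ is *admissible* if $q_0\le u<v\le1$ and $b\le v-u\le2b$. The *increment* of $c$ at this triple is $c(z,v)-c(z,u)$.

We say that $\mathcal C$ *contains an $(m,\gamma_0)$-cube* if there are $m$ admissible triples and a vector $r\in\mathbb R^m$ such that every point of $r+[-\gamma_0,\gamma_0]^m$ is the vector of increments of some $c\in\mathcal C$.

### C.1. Entropy Produces a Cube

We use the following result of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8). There is an absolute constant $K$ with this property. Let $F\subset[0,1]^M$ have pairwise distances at least $\delta\in(0,1]$ in the supremum norm. Then there are $m$ coordinates and levels $r_i$ such that
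$$\log|F|\le K(1+m)\log^2(2M/\delta),$$
and such that, for every $\sigma\in\{\pm1\}^m$, some $f\in F$ has $\sigma_i(f_i-r_i)\ge\delta/K$ on all of these coordinates.

**Lemma 2.** Let $\mathcal C$ be closed under mixing, and let $\delta\le1$. If $H=H(\delta)$ is finite, then $\mathcal C$ contains an $(m,\delta/C)$-cube with
$$m+1\ge\frac{H}{C\log^2((2+H)/\delta)}.$$
If $H(\delta)$ is infinite, it contains $(m,\delta/C)$-cubes for arbitrarily large $m$.

*Proof.* A maximal separated set is a cover. So for some $\nu$, there are $e^H$ costs whose pairwise $\rho_\nu$-distances exceed $\delta$. If the entropy is infinite, we may take this set as large as we wish.

For each pair, $\sup_q|c(Z,q)-c'(Z,q)|>\delta/2$ with $\nu$-probability at least $\delta/2$. Draw $\lceil(4H+2)/\delta\rceil$ points from $\nu$. By a union bound, with positive probability every pair is separated in this way at one of the points. Fix such points.

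Every $q\in[q_0,1]$ can be reached from $q_0$ in at most $1/b$ steps with lengths in $[b,2b]$. If $q\ge q_0+b$, use $\lfloor(q-q_0)/b\rfloor$ equal steps. Otherwise, go to $q_0+2b$ and step back to $q$. All costs vanish at $q_0$, so every pair has increments that differ by more than $b\delta/2$ at some admissible triple over the chosen points.

A difference of two costs is 1-Lipschitz in $q$. We may therefore restrict $(u,v)$ to a $b\delta/8$-net of the admissible pairs and keep a separation of $b\delta/4$. This leaves $M\le C(1+H)/\delta^3$ triples. The cited result now gives the required $m$, with margin $\gamma_0=b\delta/(4K)$.

Finally, for each $\xi\in\mathbb R^m$, the increment vector $f$ with the sign pattern of $\xi$ satisfies $\langle\xi,f-r\rangle\ge\gamma_0\|\xi\|_1$. By the separating hyperplane theorem, the convex hull of these finitely many vectors contains $r+[-\gamma_0,\gamma_0]^m$. Closure under mixing completes the proof. ∎

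### C.2. The Hard Markets

Fix admissible triples $(z_i,u_i,v_i)$ for $i=1,\dots,m$, and let $r_i$ be the increments of some cost. Let $0<\gamma\le\alpha b/24$ and $\sigma\in\{\pm1\}^m$.

Let $W$ be uniform on $(0,1]$. *Segment $i$* is the event $W\in((i-1)/m,i/m]$, on which $Z=z_i$. We describe demand in one segment and drop the index $i$. Put
$$A=c_{\max}+2\alpha,\qquad A_\sigma=A+\frac{4\gamma\sigma}{v-u},\qquad B_0=c_{\max}+4\alpha,\qquad B_1=B_0+\frac{A(v-u)-r}{u}.$$
Then
$$c_{\max}+\alpha\le A_\sigma\le c_{\max}+3\alpha,\qquad 0\le B_1-B_0\le2b/q_0\le\alpha(p_{\max}-p_{\min}).$$

With $\psi=(p_{\max}-p)/(p_{\max}-p_{\min})$, let demand take values in $\{0,u,v\}$ with
$$p\,\mathbb P(D\ge u)=\psi B_0+(1-\psi)B_1,\qquad p\,\mathbb P(D=v)=\min\{A_\sigma\psi,\;A_+\psi^2\}. \tag{3}$$

The first right side is affine in $p$, with slope at most $\alpha$ and hence a nonnegative intercept. So $\mathbb P(D\ge u)$ is nonincreasing in $p$ and at most $B_0/p_{\min}\le1$. The probability $\mathbb P(D=v)$ is also nonincreasing, and $\mathbb P(D=u)\ge\alpha$. Thus (3) defines a demand law that decreases stochastically with price.

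Both probabilities are Lipschitz in $p$ with constant $3/(p_{\min}^2(p_{\max}-p_{\min}))$, as case (C) requires.

**Profits.** Suppose that $c$ has increment $r+\gamma\tau$, where $|\tau|\le2$. Let $\pi^0$ be the profit of the action $(p_{\max},u)$. By the choice of $B_1$, the action $(p_{\min},v)$ earns $\pi^0+(4\sigma-\tau)\gamma$.

Define $\chi(q)=\mathbf 1\{q>(u+v)/2\}$ and $d(q)=\min\{|q-u|,|q-v|\}$. We claim that every action satisfies
$$\pi_c(x,p,q)\le\pi^0+\chi(q)(4\sigma-\tau)\gamma-\tfrac\alpha2\,d(q). \tag{4}$$

The revenue at $(p,q)$ is
$$p\,\mathbb P(D\ge u)\min(q,u)+p\,\mathbb P(D=v)\,(\min(q,v)-u)^+ .$$
By (3), this is at most $\psi$ times the revenue at $(p_{\min},q)$ plus $1-\psi$ times the revenue at $(p_{\max},q)$. It therefore suffices to consider the two extreme prices. Comparing marginal revenue with marginal cost gives
$$\pi_c(x,p_{\min},q)\le\pi^0+(4\sigma-\tau)\gamma-\alpha|q-v|,\qquad \pi_c(x,p_{\max},q)\le\pi^0-\alpha|q-u|.$$
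The bound that involves the nearer of $u$ and $v$ implies (4) directly. In the other bound the distance is at least $\max\{d(q),b/2\}$, so the penalty is at least $\alpha d(q)/2+\alpha b/4$. Since $\alpha b/4\ge6\gamma\ge|4\sigma-\tau|\gamma$, this also implies (4).

**Information.** The laws for $\sigma=+1$ and $\sigma=-1$ differ only at prices where $\psi>A_-/A_+$. These prices lie within $C\gamma$ of $p_{\min}$. At such a price, the atom at zero has the same probability under both laws. The atoms at $u$ and $v$ have probabilities that are at least $\alpha/3$ and differ by at most $C\gamma$. The Kullback–Leibler divergence between the two demand laws is therefore at most $C\gamma^2$.

Choose the logging rule as follows.

- In case (D), give $p_{\min}$ probability $1/\kappa$ and split the rest equally. For small $\gamma$, only $p_{\min}$ is informative.
- In case (C), use the density $1/(\kappa(p_{\max}-p_{\min}))$ on the lower half of $\mathcal P$, and spread the remaining mass uniformly over the upper half.

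Both rules satisfy Assumption 2. Under either rule, an informative price has probability at most $C/\kappa_\gamma$.

Flipping one $\sigma_i$ thus changes the law of the sample by a divergence of at most $Cn\gamma^2/(m\kappa_\gamma)$. By Pinsker's inequality, the total variation distance is at most $1/10$ whenever
$$n\le\frac{m\kappa_\gamma}{C\gamma^2}. \tag{5}$$
Draw $\sigma$ uniformly. Under (5), every $[0,1]$-valued function $Y$ of the sample and of independent randomness satisfies
$$\mathbb E[\sigma_iY]\le1/20. \tag{6}$$

### C.3. One Known Cost

Fix any cost and any admissible triple, and use that triple in all $m=\lfloor\log_2N\rfloor$ segments, with $\tau=0$. Let $\mathcal A$ consist of the $2^m$ policies that choose $(p_{\max},u)$ or $(p_{\min},v)$ in each segment.

In segment $i$, the best benchmark earns $\pi^0+4\gamma\mathbf 1\{\sigma_i=1\}$. Under (5), inequalities (4) and (6) show that every method has average regret at least $4\gamma(1/2-1/20)>\gamma$.

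Taking $\gamma=\varepsilon$ proves the lower bound on $n_{\rm retrain}$. It also gives the $\log N$ terms in the other lower bounds.

### C.4. One Model for Three Costs

**Lemma 3.** Let $\mathcal C$ be closed under mixing and contain an $(m,\gamma_0)$-cube. Let $\gamma\le\alpha\gamma_0/8$ be small enough for Section C.2. Then there are two benchmark policies, a random market, and a random cost with at most $2^m+2$ possible values in $\mathcal C$, such that under (5) every train-once procedure has
$$\mathbb E\operatorname{Reg}+2\,\mathbb E\operatorname{Gap}\ge\gamma/6 .$$

*Proof.* For $\xi\in[-\gamma_0,\gamma_0]^m$, choose $c_\xi\in\mathcal C$ with increments $r+\xi$. For $\tau\in[-2,2]^m$, put
$$c^\tau=(1-\alpha/4)\,c_0+(\alpha/4)\,c_{4\gamma\tau/\alpha}\in\mathcal C.$$
This cost has increments $r+\gamma\tau$. Every difference $c^\tau-c^{\tau'}$ is $(\alpha/4)$-Lipschitz in $q$.

Use the markets of Section C.2. One benchmark always chooses $(p_{\max},u_i)$, and the other always chooses $(p_{\min},v_i)$. Consider the three costs with
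$$\tau=(1,\dots,1),\qquad\tau=(-1,\dots,-1),\qquad\tau=2\sigma,$$
labeled $+$, $-$ and $*$.

Fix $x$ in segment $i$. For each label $k$, let $q^k$ be the procedure's order at $x$, and write $\chi^k=\chi(q^k)$ and $d^k=d(q^k)$. Let $g^k\ge0$ be the amount by which its action falls short of the supremum of $\hat\pi$ at $x$ under that cost.

*Shortfall against the benchmarks.* Compare with the high-price benchmark under $+$ and $*$, and with the low-price benchmark under $-$. By (4), the profit shortfalls at $x$ satisfy
$$\begin{aligned}
R^+&\ge\gamma\chi^+(1-4\sigma_i)+\tfrac\alpha2d^+,\\
R^-&\ge\gamma(1-\chi^-)(1+4\sigma_i)+\tfrac\alpha2d^-,\\
R^*&\ge-2\gamma\sigma_i\chi^*+\tfrac\alpha2d^*.
\end{aligned} \tag{7}$$

*Consistency across costs.* Let $k\in\{+,-\}$ be the sign of $\sigma_i$. According to the generator, the action for $*$ is at most $g^*$ worse than the action for $k$ under cost $*$. The action for $k$ is at most $g^k$ worse than the action for $*$ under cost $k$. Adding these two inequalities cancels the generator's revenues:
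$$g^*+g^k\ge(c^*-c^k)(z_i,q^*)-(c^*-c^k)(z_i,q^k).$$
The function $c^*-c^k$ has increment $\gamma\sigma_i$ and is $(\alpha/4)$-Lipschitz. Moving each order to the nearer of $u_i$ and $v_i$ gives
$$g^*+g^k\ge\gamma\sigma_i(\chi^*-\chi^k)-\tfrac\alpha4(d^*+d^k). \tag{8}$$

*Combining the inequalities.* Add the three lines of (7) to twice (8). The terms in $\chi^*$ cancel, and the remaining distance term is nonnegative. Using $2\sigma_i\chi^k=(1+\sigma_i)\chi^+-(1-\sigma_i)\chi^-$, we obtain
$$R^++R^-+R^*+2(g^++g^-+g^*)\ge\gamma\big(1+4\sigma_i-5\sigma_i\chi^+-5\sigma_i\chi^-\big).$$

The costs $+$ and $-$ do not depend on $\sigma$, so (6) applies to $\chi^+$ and $\chi^-$. The right side therefore has expectation at least $\gamma/2$. Integrate over $x$, and let the random cost be one of the three, chosen uniformly. ∎

### C.5. Completing the Proofs

With $\gamma=20\varepsilon$, the conclusion of Lemma 3 contradicts (1). Hence, for a family closed under mixing, an $(m,160\varepsilon/\alpha)$-cube implies
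$$n_{\rm once}(\varepsilon)\ge\frac{m\kappa_\varepsilon}{C\varepsilon^2}. \tag{9}$$

**Lower bound in Theorem 2.** Apply Lemma 2 with $\delta$ a sufficiently large multiple of $\varepsilon$, and then use (9). Combine the result with Section C.3, whose bound absorbs the difference between $m$ and $m+1$. ∎

**Lower bound in Theorem 3.** For $I<2$, Section C.3 suffices, because its cost is deterministic.

For $I\ge2$, let $m=\lfloor I\rfloor$. Consider the costs $\theta(z)(q-q_0)$ with arbitrary $\theta:\mathcal Z\to[c_{\min},c_{\max}]$. Over any $m$ distinct points $z_i$, they contain an $(m,b(c_{\max}-c_{\min})/2)$-cube. The random cost of Lemma 3 has entropy at most $\log(2^m+2)\le I$, which bounds its mutual information with the market. The conclusion of Lemma 3 is an average over the joint law, so (9) also holds for $n_{\rm info}$. Combine this with Section C.3. ∎

**Proof of Corollary 1.** The upper bounds on the entropies are classical; see Bronshtein (1976) for convex and concave functions, and Kolmogorov and Tikhomirov (1959) for Lipschitz and Hölder functions. Theorem 2 and the remark following its upper bound in Appendix B give the upper bounds on the rates.

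The lower bounds in the first two rows follow from Section C.3. For the other rows, we exhibit cubes and apply (9).

For schedules, take $u_i=q_0$ and $v_i=q_0+b+b(i-\frac12)/m$. Let $\phi$ be a smooth function supported in $(-\frac12,\frac12)$ with $\phi(0)=1$. Start from a strictly convex or strictly concave quadratic cost whose slopes lie strictly inside $(c_{\min},c_{\max})$, and add
$$\sum_i\xi_i\,\phi\big(m(q-v_i)/b\big),\qquad|\xi_i|\le\gamma_0 .$$
The slopes remain in range if $\gamma_0m\le1/C$. The curvature keeps its sign if $\gamma_0m^2\le1/C$. This gives cubes with $m$ of order $\gamma_0^{-1}$ for all schedules, and of order $\gamma_0^{-1/2}$ for convex or concave schedules.

For Hölder unit costs, start from the constant $(c_{\min}+c_{\max})/2$ and take $v_i-u_i=b$. Add disjoint smooth bumps in $z$, of height at most $\gamma_0/b$ and width a large multiple of $\gamma_0^{1/\beta}$. This gives $m$ of order $\gamma_0^{-k/\beta}$, with constants that also depend on $k$ and $\beta$.

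For arbitrary unit costs, the cubes in the proof of Theorem 3 have a fixed side length and every dimension. Hence $n_{\rm once}(\varepsilon)=\infty$ for all small $\varepsilon$. ∎
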